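# On hidden convexity of density estimation in generative models based on stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminal density of a Schrödinger bridge is a continuous mixture of Gibbs measures. Existing guarantees for its maximum likelihood estimate take for granted that the estimate can be computed. We prove that the log-likelihood is concave in the log-potential if and only if the source distribution is log-concave. For such sources, the likelihood over a linear class can be maximized globally in time polynomial in the dimension, provided that the curvature of the log-potentials is below an explicit threshold. The problem is NP-hard above the threshold, and also for every product source that is not log-concave. Concavity yields polynomial-time estimates satisfying Kullback–Leibler (KL) oracle inequalities with leading constant one. We then show that tractable log-potentials approximate every target with finite variance and Fisher information, at a sharp rate whose exponent does not depend on the dimension. Finally, the nonparametric maximum likelihood estimate over all concave log-potentials within a quadratic envelope is computable in polynomial time and is KL-consistent without any shape constraint on the target.

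## 1 Introduction

A Schrödinger bridge steers a reference diffusion from a known source density $\rho_0$ to a target density $\rho_T^*$. The control is determined by one scalar function, the right log-potential. Puchkin et al. (2025) proposed to fit this function by maximum likelihood, with the Ornstein–Uhlenbeck reference process
$$
\mathrm dX_t^0=-b(X_t^0-m)\,\mathrm dt+\Sigma^{1/2}\mathrm dW_t .
$$
Its transition density $\mathsf q_t(\cdot\,|\,x)$ is Gaussian with mean $m+e^{-bt}(x-m)$ and covariance $\Sigma_t=\sigma_t^2\Sigma$, where $\sigma_t^2=(1-e^{-2bt})/(2b)$. Let $\mathcal T_t$ be the transition operator. A log-potential $\varphi$ adds the drift $\Sigma\nabla\log\mathcal T_{T-t}[e^\varphi]$ to the reference dynamics (Dai Pra, 1991). The controlled process then has the terminal density
$$
\rho_T^\varphi(y)=\int\frac{e^{\varphi(y)}\,\mathsf q_T(y\,|\,x)}{\mathcal T_T[e^\varphi](x)}\,\rho_0(x)\,\mathrm dx. \tag{1}
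$$
Given i.i.d. observations $Y_1,\dots,Y_n\sim\rho_T^*$ and a class $\Phi$, one looks for $\widehat\varphi\in\Phi$ such that
$$
\frac1n\sum_{i=1}^n\log\rho_T^{\widehat\varphi}(Y_i)\ \ge\ \sup_{\varphi\in\Phi}\frac1n\sum_{i=1}^n\log\rho_T^{\varphi}(Y_i)-\Delta_{\rm opt}. \tag{2}
$$

Puchkin et al. (2025) bound the KL-risk of this estimate in terms of $\Delta_{\rm opt}$. They leave open whether (2) can be solved, and there are two reasons for doubt. The density (1) is a mixture, and mixture likelihoods usually have spurious local maxima. Moreover, a single evaluation of (1) involves two nested $d$-dimensional integrals. For computations, they turn to a surrogate loss. It is accurate when $bT\gtrsim\log n$, so that the reference process has forgotten its starting point.

We show that no surrogate is needed. For a log-concave source, such as the truncated Gaussian in their experiments, the objective in (2) is exactly concave at every horizon. The memory of the starting point also turns out to be useful: it lets computationally tractable log-potentials generate multimodal distributions.

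**Contribution**

- The map $\varphi\mapsto\log\rho_T^\varphi(y)$ is concave for all $y$ if and only if $\rho_0$ is log-concave. One step of contrastive divergence gives an unbiased supergradient (Theorem 1).
- Consider linear classes with $\nabla^2\varphi\preceq L\Sigma^{-1}$. Problem (2) is solvable in polynomial time when $\rho_0$ is log-concave and $L\sigma_T^2<1$. It becomes NP-hard if log-concavity is dropped or the inequality is reversed (Theorem 2).
- For a $D$-dimensional linear class, one polynomial-time estimate has excess KL-risk $\widetilde{\mathcal O}(D/n)$ under a second moment condition. For bounded features, another has excess risk $\mathcal O(n^{-1/2})$ uniformly in $d$, $D$, $T$ and the target (Theorem 3).
- With a Gaussian source of scale $r$, concave log-potentials approximate any target with finite variance and Fisher information within KL-divergence $\mathcal O(r^{-1/2})$. The exponent is optimal (Theorem 4).
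- The likelihood can be maximized over *all* concave log-potentials within a quadratic envelope in time polynomial in $n$ and $d$. The resulting estimate is KL-consistent (Theorem 5 and Corollary 1).

**Paper structure**

Sections 2 and 3 cover earlier work and notation. Section 4 states the results, and Sections 5–9 prove them. Two auxiliary lemmas are proved in the appendix.

## 2 Related work

**Estimation of Schrödinger potentials.** The estimate (2) was analysed by Puchkin et al. (2025) and, for data near a linear subspace, by Patarusau et al. (2026). Neither paper gives an algorithm that provably solves (2). Belomestny et al. (2026) use a loss built from a fixed-point form of the Schrödinger system. Korotin et al. (2024) and Puchkin et al. (2026) minimize the semi-dual loss. That loss is convex in $\varphi$ for every source, but it targets the coupling rather than the terminal density. Section 4.2 shows that it can be arbitrarily less efficient.

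**Concave likelihoods.** Concavity of the log-likelihood is known for deterministic gradient maps to a Gaussian (Sei, 2011), and for perturb-and-MAP models with log-concave perturbations (Papandreou and Yuille, 2011). These are zero-temperature relatives of (1). Closest in technique are Delalande (2022) and Chizat et al. (2024), who apply the Prékopa–Leindler inequality to the entropic $c$-transform in order to study the semi-dual problem. Step 1 in Section 5 is essentially their argument. To our knowledge, its meaning for the likelihood (1), the converse, and the consequences below have not been noticed. Contrastive divergence is due to Hinton (2002).

**Shape-constrained estimation.** The log-concave maximum likelihood estimate is described by a tent function (Cule et al., 2010) and is computable in polynomial time (Axelrod et al., 2019). Theorem 5 borrows the tent parametrization and extends polynomial-time computability to a family that approximates multimodal densities.

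## 3 Notation

We write $\gamma$ for the standard Gaussian density and $\mathcal B(z,t)$ for a Euclidean ball. The letters $c$ and $C$ stand for positive absolute constants, and $C_d$ may depend on $d$.

The substitutions $y\mapsto\Sigma_T^{-1/2}(y-m)$ and $x\mapsto e^{-bT}\Sigma_T^{-1/2}(x-m)$ turn $\mathsf q_T(y\,|\,x)$ into $\gamma(y-x)$. They preserve KL-divergences and log-concavity, and **we work in these coordinates from now on**. The transformed source, target and model densities are denoted by $\mu$, $\rho^*$ and $\rho^\varphi$. For example, $\rho_0=\mathcal N(m,R^2\Sigma)$ becomes $\mu=\mathcal N(0,r^2I_d)$ with $r=Re^{-bT}/\sigma_T$.

Put
$$
\Lambda_\varphi(x)=\log\int e^{x^\top z+\varphi(z)}\gamma(z)\,\mathrm dz,\qquad
H_\varphi(y)=\log\int e^{x^\top y-\Lambda_\varphi(x)}\mu(x)\,\mathrm dx .
$$
A measurable $\varphi:\mathbb R^d\to\mathbb R$ is *admissible* if $\Lambda_\varphi$ is finite everywhere. Admissible functions form a convex set, and for them (1) reads
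$$
\log\rho^\varphi=\log\gamma+\varphi+H_\varphi. \tag{3}
$$
The function $H_\varphi$ is convex in $y$ and non-increasing in $\varphi$. It is also finite. Indeed, every half-space with $y$ on its boundary contains an orthant with vertex $y$, so $\Lambda_\varphi(x)-x^\top y$ is bounded below in $x$.

The conditional densities of the two endpoints are
$$
\pi^\varphi(y\,|\,x)=e^{x^\top y+\varphi(y)-\Lambda_\varphi(x)}\gamma(y),\qquad
\pi^\varphi(x\,|\,y)=e^{x^\top y-\Lambda_\varphi(x)-H_\varphi(y)}\mu(x).
$$
A *round trip* from $y$ draws $X\sim\pi^\varphi(\cdot\,|\,y)$ and then $Y'\sim\pi^\varphi(\cdot\,|\,X)$. We denote the corresponding expectation by $\mathbb E^\varphi_y$.

We say that $\varphi$ has *curvature at most* $\kappa$ if $\varphi(y)-\kappa\|y\|^2/2$ is concave. The bound $\nabla^2\varphi\preceq L\Sigma^{-1}$ in the original coordinates corresponds to $\kappa=L\sigma_T^2$.

## 4 Main results

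### 4.1 Assumptions

One parameter $A\ge2$ measures the size of a problem. The letter $P$ denotes a quantity bounded by $(dA)^C$, which may change from line to line. Running times count arithmetic operations, membership queries and evaluations of the functions below.

**Assumption 1.** *The source has the form $\mu\propto e^{-U}\mathbb 1_K$, where $K\supseteq\mathcal B(0,1/A)$ is closed and convex. The function $U$ is convex, and it is $A(1+t)$-Lipschitz on $K\cap\mathcal B(0,t)$ for every $t>0$. In addition, $\int\|x\|\mu(x)\,\mathrm dx\le A$.*

Gaussian, truncated Gaussian and uniform sources are covered.

**Assumption 2.** *The class is linear: $\Phi=\{\varphi_\theta=\varphi_0+\theta^\top F:\theta\in\Theta\}$, where $F:\mathbb R^d\to\mathbb R^D$. The convex body $\Theta\subseteq\mathcal B(0,A)$ contains a known ball of radius $1/A$. For all $\theta\in\Theta$ and all $y$, both $|\varphi_\theta(y)|$ and $\|F(y)\|$ are at most $A(1+\|y\|^2)$.*

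We abbreviate $\rho^{\varphi_\theta}$ to $\rho^\theta$.

**Assumption 3.** *Every $\varphi_\theta$, $\theta\in\Theta$, has curvature at most $1-1/A$.*

No smoothness is required. For instance, $\varphi_\theta$ may be a combination of fixed ReLU units with non-positive weights.

### 4.2 Concavity of the log-likelihood

**Theorem 1.** *The following statements are equivalent.*

*(i) The source $\mu$ is log-concave.*

*(ii) For every $y\in\mathbb R^d$, the map $\varphi\mapsto\log\rho^\varphi(y)$ is concave on the admissible log-potentials.*

*In this case, if $\varphi$ and $\varphi+f$ are admissible and $\mathbb E_y^\varphi|f(Y')|<\infty$, then*
$$
\log\rho^{\varphi+f}(y)-\log\rho^\varphi(y)\le f(y)-\mathbb E^\varphi_yf(Y'). \tag{4}
$$

Thus the likelihood has no spurious local maxima on any convex class, whatever the data and the horizon. Inequality (4) is informative for non-convex classes as well. The optimization error of $\varphi$ is at most the largest difference between the mean of some $f\in\Phi-\varphi$ on the data and its expected mean on the round trips from the data.

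One may ask whether the semi-dual loss $\int\Lambda_\varphi\,\mathrm d\mu-n^{-1}\sum_i\varphi(Y_i)$, whose convexity is obvious, would serve equally well. Take $\mu=\mathcal N(0,r^2I_2)$ with $r\ge1$, and
$$
\varphi_\theta(y)=-\tfrac12(r^2-1)y_2^2+\theta(y_1+ry_2),\qquad\theta\in\mathbb R .
$$
Under $\rho^\theta$, the variables $y_1$ and $ry_2$ are independent Gaussians with mean $\theta$ and variances $1+r^2$ and $2$. The semi-dual estimate averages them with equal weights, so its expected KL-risk is at least $r^2/(16n)$. The maximum likelihood estimate has risk $1/(2n)$.

### 4.3 Complexity of likelihood maximization

**Theorem 2.** *(i) Under Assumptions 1–3, a randomized algorithm solves (2) with probability at least $1-\delta$, in time polynomial in $n$, $d$, $D$, $A$, $\max_i\|Y_i\|$, $1/\Delta_{\rm opt}$ and $1/\delta$. The fitted density can be sampled within total variation $\delta$ in polynomial time.*

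*Now fix a density $\mu_1$ on $\mathbb R$ with finite variance, and let $\mu=\mu_1^{\otimes d}$.*

*(ii) If $\mu_1$ is not log-concave, there are constants $\kappa<1$ and $\Delta_{\rm opt}>0$ for which (2) is NP-hard, even with $n=1$ and quadratic log-potentials of curvature at most $\kappa$.*

*(iii) For every $\mu_1$ and every $\kappa>1$, problem (2) is NP-hard, even with $n=D=\Delta_{\rm opt}=1$ and $\|\nabla^2\varphi_\theta\|\le\kappa$.*

*The instances in (ii) and (iii) are explicit, have bounded data, and satisfy Assumption 2 with $A$ polynomial in $d$.*

For log-potentials with $\nabla^2\varphi\preceq L\Sigma^{-1}$ and $L>2b$, the theorem identifies a critical horizon
$$
T_c=-\frac1{2b}\log\Big(1-\frac{2b}L\Big).
$$
With a log-concave source, the problem is convex for every $T$, polynomially solvable for $T<T_c$, and NP-hard for $T>T_c$.

### 4.4 Oracle inequalities for computable estimates

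The first estimate makes a single pass over the data. Let $B$ be the diameter of $\Theta$, and start from any $\theta_1\in\Theta$. At step $i$, make a round trip $Y_i\to Y_i'$ with the log-potential $\varphi_{\theta_i}$, and set
$$
\theta_{i+1}=\mathrm{Proj}_\Theta\Big(\theta_i+\frac B{2\sqrt n}\big(F(Y_i)-F(Y_i')\big)\Big).
$$
The output is $\bar\theta=n^{-1}\sum_{i\le n}\theta_i$.

The second estimate is the progressive mixture of Barron (1987):
$$
\bar\rho=\frac1{n+1}\sum_{j=0}^n\int_\Theta\rho^\theta\,Q_j(\mathrm d\theta),\qquad Q_j(\mathrm d\theta)\propto\prod_{i\le j}\rho^\theta(Y_i)\,\mathrm d\theta .
$$

**Theorem 3.** *(i) Let $\mu$ be log-concave, $\varphi_0$ admissible, $\Theta$ compact and convex, and $\sup_y\|F(y)\|\le1$. For any target, with probability at least $1-\delta$,*
$$
\mathsf{KL}(\rho^*,\rho^{\bar\theta})\le\inf_{\theta\in\Theta}\mathsf{KL}(\rho^*,\rho^\theta)+\frac{2B}{\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big).
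$$

*(ii) Under Assumptions 1–3, for any target with $M=\mathbb E\|Y_1\|^2<\infty$,*
$$
\mathbb E\,\mathsf{KL}(\rho^*,\bar\rho)\le\inf_{\theta\in\Theta}\mathsf{KL}(\rho^*,\rho^\theta)+\frac{CD\log\big(ndA(1+M)\big)}n .
$$

*(iii) Under Assumptions 1–3, both $\bar\theta$ and a sample from $\bar\rho$ can be generated within total variation $\delta$, in time polynomial in $n$, $d$, $D$, $A$, $\max_i\|Y_i\|$ and $1/\delta$.*

Theorem 1 of Puchkin et al. (2025) allows nonlinear classes, but it needs a bounded sub-Gaussian target. Its remainder contains $\Delta_{\rm opt}$, a term of order $Dd^{3/2}/n$, and a term of order $n^{-1/2}$ under misspecification. For linear classes, part (ii) replaces all three by $\widetilde{\mathcal O}(D/n)$, at the price of a bound in expectation for a mixture of bridges. The risk calculation in (ii) is classical. The new point is that the posteriors $Q_j$ are log-concave and can therefore be sampled.

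### 4.5 Approximation and nonparametric estimation

Let $\mu=\mathcal N(0,r^2I_d)$. The Brascamp–Lieb inequality gives $\nabla^2H_\varphi(y)=\mathrm{Cov}(X\,|\,y)\preceq r^2I_d$. By (3), a log-potential of curvature at most $1-r^2$ produces a log-concave density. Hence, in the memoryless limit $r\to0$, the tractable side of Theorem 2 contains no multimodal densities. For large $r$ the situation is entirely different.

Denote the Fisher information of the target relative to $\gamma$ by
$$
\mathcal I=4\int\big\|\nabla\sqrt{\rho^*/\gamma}\,\big\|^2\gamma\,\mathrm dy .
$$

**Theorem 4.** *Let $\mu=\mathcal N(0,r^2I_d)$ with $r\ge1$, and let $M=\mathbb E\|Y_1\|^2<\infty$.*

*(i) If $\mathcal I<\infty$, there is a concave $\varphi$ with $-A(1+\|y\|^2)\le\varphi(y)\le A$, where $A=2r^4(1+M)$, such that*
$$
\mathsf{KL}(\rho^*,\rho^\varphi)\le\frac{\mathcal I+M+d}{\sqrt r}.
$$

*(ii) If $\log(\rho^*/\gamma)$ is finite and has curvature at most $\lambda>0$, there is a concave $\varphi$ such that*
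$$
\mathsf{KL}(\rho^*,\rho^\varphi)\le\frac{\lambda\sqrt{dM}}r+\frac{\lambda^2M+\lambda d}{2r^2}.
$$

*(iii) The rate in (i) is sharp. For $d=1$ and all sufficiently large $r$, there is a target with $\mathcal I+M\le C$ such that $\mathsf{KL}(\rho^*,\rho^\varphi)\ge c/\sqrt r$ for every admissible $\varphi$ of curvature at most $1$.*

The bounds do not involve the number of modes or any isoperimetric constant. Accuracy $\eta$ requires $r$ and $A$ that are only polynomial in $d$, $M$, $\mathcal I$ and $1/\eta$. This suggests maximizing the likelihood over the infinite-dimensional class
$$
\Phi_A=\big\{\varphi\text{ concave}:\ -A(1+\|y\|^2)\le\varphi(y)\le A\ \text{ for all }y\big\}.
$$
It contains every concave neural network, of any size, that respects the envelope.

**Theorem 5.** *Suppose that Assumption 1 holds.*

*(i) The likelihood attains its maximum on $\Phi_A$. A randomized algorithm returns an element of $\Phi_A$ that solves (2) with probability at least $1-\delta$, in time polynomial in $n$, $d$, $A$, $\max_i\|Y_i\|$, $1/\Delta_{\rm opt}$ and $1/\delta$. The fitted density can be evaluated and sampled to accuracy $\delta$ in polynomial time.*

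*(ii) If $M_6=\mathbb E(1+\|Y_1\|)^6<\infty$, then every solution of (2) over $\Phi_A$ satisfies*
$$
\mathbb E\,\mathsf{KL}(\rho^*,\rho^{\widehat\varphi})\le\inf_{\varphi\in\Phi_A}\mathsf{KL}(\rho^*,\rho^\varphi)+\Delta_{\rm opt}+\frac{C_dA^C\sqrt{M_6}\,\log(en)}{n^{2/\max(d,4)}} .
$$

**Corollary 1.** *For a sufficiently small absolute constant $c$, run the algorithm of Theorem 5 with $\mu=\mathcal N(0,r^2I_d)$, $r=n^{c/d}$, $A=2dr^5$ and $\Delta_{\rm opt}=\delta=1/n$. Then, for every target with finite $\mathcal I$ and $M_6$,*
$$
\mathbb E\,\mathsf{KL}(\rho^*,\rho^{\widehat\varphi})=\mathcal O\big(n^{-c/(2d)}\big)\quad\text{as }n\to\infty .
$$

We do not claim that this exponent is minimax. The polynomials in our running times have high degree and are not optimized. Also, concavity holds in $\varphi$ and need not hold in the hidden weights of a network.

## 5 Proof of Theorem 1

**Step 1: (i) implies (ii).** Let $\varphi$ and $\varphi+f$ be admissible, and put $\varphi_t=\varphi+tf$. By Hölder's inequality,
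$$
(t,x)\mapsto\Lambda_{\varphi_t}(x)=\log\int e^{x^\top z+tf(z)}e^{\varphi(z)}\gamma(z)\,\mathrm dz
$$
is *jointly* convex on $[0,1]\times\mathbb R^d$. Therefore $e^{x^\top y-\Lambda_{\varphi_t}(x)}\mu(x)$ is jointly log-concave in $(t,x)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $t\mapsto H_{\varphi_t}(y)$ is concave. The other terms in (3) are affine in $t$.

**Step 2: the inequality (4).** Suppose first that $f$ is bounded. Jensen's inequality gives $\Lambda_{\varphi_t}(x)-\Lambda_\varphi(x)\ge t\,\mathbb E[f(Y')\,|\,X=x]$. By concavity, for $t\in(0,1]$,
$$
H_{\varphi+f}(y)-H_\varphi(y)\le\frac{H_{\varphi_t}(y)-H_\varphi(y)}t\le\frac1t\log\mathbb E_y^\varphi\, e^{-t\mathbb E[f(Y')|X]} .
$$
The right-hand side tends to $-\mathbb E_y^\varphi f(Y')$ as $t\to0$, which proves (4).

For general $f$, apply this bound to its truncation $f_N$ at the levels $\pm N$. Since $e^{\varphi+f_N}\le e^\varphi+e^{\varphi+f}$, we have $\Lambda_{\varphi+f_N}\to\Lambda_{\varphi+f}$ pointwise. Fatou's lemma yields $H_{\varphi+f}(y)\le\liminf_NH_{\varphi+f_N}(y)$. Finally, $\mathbb E^\varphi_yf_N(Y')\to\mathbb E_y^\varphi f(Y')$.

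**Step 3: (ii) implies (i).** For $s\ge1$ and $v\in\mathbb R^d$, take
$$
\varphi(y)=\tfrac12(1-1/s)\|y\|^2-v^\top y. \tag{5}
$$
Then $\pi^\varphi(\cdot\,|\,x)=\mathcal N(s(x-v),sI_d)$, and hence
$$
\rho^\varphi(0)=s^{-d}p_s(v),\qquad p_s=\mu*\mathcal N(0,I_d/s). \tag{6}
$$
Since (5) is affine in $v$, statement (ii) makes every $p_s$ log-concave. Their weak limit $\mu$ is then log-concave too. $\square$

## 6 Proof of Theorem 2

Call $\varphi$ *regular* if it has curvature at most $1-1/A$ and $|\varphi(y)|\le A(1+\|y\|^2)$. The next two lemmas are proved in the appendix.

**Lemma 6.1.** *Under Assumption 1, every regular $\varphi$ satisfies*
$$
|\Lambda_\varphi(x)|\le P(1+\|x\|^2),\qquad|H_\varphi(y)|\le P(1+\|y\|^2),
$$
$$
\int\|z\|^4\pi^\varphi(z\,|\,x)\,\mathrm dz\le P(1+\|x\|)^4,\qquad\mathbb E_y^\varphi\|X\|^4\le P(1+\|y\|)^4 .
$$
*Let $\|f\|_*=\sup_y|f(y)|/(1+\|y\|)^3$. If $\varphi'$ is also regular, then*
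$$
\|\log\rho^\varphi-\log\rho^{\varphi'}\|_*\le P\|\varphi-\varphi'\|_*. \tag{7}
$$

**Lemma 6.2.** *Let Assumption 1 hold, let $\varphi$ be regular, and let $\|x\|,\|y\|\le t$. In time polynomial in $d$, $A$, $t$ and $1/\delta$, one can:*

- *estimate $\Lambda_\varphi(x)$ and $H_\varphi(y)$ within $\delta$, with probability at least $1-\delta$;*
- *sample $\pi^\varphi(\cdot\,|\,x)$, $\pi^\varphi(\cdot\,|\,y)$ and $\rho^\varphi$ within total variation $\delta$.*

We also use the following known result. It is due to Applegate and Kannan (1991) for cubes; see Belloni et al. (2015) for general convex bodies.

**Lemma 6.3 (sampling with an inexact oracle).** *Let $\mathcal K\subseteq\mathcal B(0,S)$ be a convex body in $\mathbb R^k$, given by a membership oracle and containing a known ball of radius $1/S$. Let $V$ be convex and $S$-Lipschitz on $\mathcal K$, and suppose that $|\widehat V-V|\le\delta\le1$. With oracle access to $\widehat V$, the density proportional to $e^{-\widehat V}\mathbb 1_{\mathcal K}$ can be sampled within total variation $\delta$, in time polynomial in $k$, $S$ and $1/\delta$.*

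The output is then within $C\delta$ of the density proportional to $e^{-V}\mathbb 1_{\mathcal K}$. Our oracles will be randomized. Taking medians makes their failure probability exponentially small at polynomial cost. With high probability, one random seed then gives accurate answers to all queries of a given polynomial bit length, and the lemma applies.

**Step 1: the algorithm.** Put $\mathcal L(\theta)=-n^{-1}\sum_i\log\rho^\theta(Y_i)$. This function is convex by Theorem 1, and it has a polynomial Lipschitz constant by (7). By (3) and Lemma 6.2, it can be evaluated to any inverse polynomial accuracy. Lemma 6.3 therefore allows us to sample from the density proportional to $e^{-\beta\mathcal L}$ on $\Theta$, in time polynomial in $\beta$.

Let $\theta^\circ$ be a minimizer, and let $\mathcal E=\mathcal L-\mathcal L(\theta^\circ)$. Convexity gives $\mathcal E((\theta+\theta^\circ)/2)\le\mathcal E(\theta)/2$, so
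$$
\int_\Theta e^{-\beta\mathcal E}\,\mathrm d\theta\ge2^{-D}\int_\Theta e^{-\beta\mathcal E/2}\,\mathrm d\theta .
$$
An exact sample thus satisfies $\mathbb Ee^{\beta\mathcal E/2}\le2^D$, and $\mathbb P(\mathcal E>\Delta_{\rm opt})\le2^De^{-\beta\Delta_{\rm opt}/2}$. Take $\beta=2(D+\log(2/\delta))/\Delta_{\rm opt}$ and sampling accuracy $\delta/2$. This solves (2), and Lemma 6.2 samples the fitted density. Part (i) follows.

**Step 2: sources that are not log-concave.** As in Section 5, there is an integer $s$ for which $p=\mu_1*\mathcal N(0,1/s)$ is not log-concave. This density is smooth and positive, so $(\log p)''\ge a>0$ on an interval $[u,u+w]$ with rational endpoints.

Take a formula with $N$ variables and three literals per clause. For $\theta\in[0,1]^N$, give the $i$-th variable the value $\theta_i$ and its negation the value $1-\theta_i$. Let $\Theta$ be the polytope on which the literals of each clause sum to at least one. It contains the ball of radius $1/6$ around $(1/2,\dots,1/2)$.

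Let $d=2N$ and $Y_1=0$. Use the log-potentials (5) with $v_i=u+w\theta_i$ and $v_{N+i}=u+w(1-\theta_i)$. By (6), the log-likelihood equals $\sum_ig(\theta_i)$ up to a constant, where
$$
g(t)=\log p(u+wt)+\log p(u+w(1-t))\le g(0)-aw^2t(1-t),\qquad g(1)=g(0).
$$
If the formula is satisfiable, the maximum is $Ng(0)$. A solution of (2) with $\Delta_{\rm opt}=aw^2/5$ then has no coordinate in $[1/3,2/3]$. Each clause has a literal of value at least $1/3$, and hence above $2/3$. Rounding gives a satisfying assignment, which proves (ii).

**Step 3: curvature above one.** Fix a $C^2$ piecewise polynomial $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. For a formula as above and $z\in\mathbb R^N$, put
$$
G(z)=\prod_{\text{clauses}}\chi\Big(\sum_{\text{literals}}\chi(\pm z_i)\Big),
$$
where each sign is that of the literal. Then $G(0)=0$, and $\|\nabla^2G\|\le Q$ for some $Q\ge1$ polynomial in $N$. If the formula is unsatisfiable, then $G\equiv0$. If $z^*\in\{\pm1\}^N$ satisfies it, then $G=1$ on the unit cube centred at $z^*$.

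Let $p=\mu_1*\mathcal N(0,1)$, and choose an integer $k$ such that $p(t)<p(0)/e$ for all $t\ge k/2$. Fix a rational $0<\eta\le\min(\kappa-1,1)$. For an integer $\ell$ chosen below, set $\beta=\eta\ell^2/Q$ and $a=\eta/(5NQ)$. On $\mathbb R\times\mathbb R^N$, define
$$
\varphi_\theta(y_0,y)=\tfrac12(1-a)\|y\|^2+\theta\big(ky_0+\beta G(y/\ell)\big),\qquad\theta\in[0,1].
$$
Then $\|\nabla^2\varphi_\theta\|\le1+\eta\le\kappa$. The likelihood of the single observation $(k,0)$ is
$$
p\big(k(1-\theta)\big)\,\mathbb E\frac1{Z_\theta(X)},\qquad Z_\theta(x)=\int e^{x^\top z-a\|z\|^2/2+\theta\beta G(z/\ell)}\,\mathrm dz,
$$
where $X\sim\mu_1^{\otimes N}$.

If the formula is unsatisfiable, $Z_\theta$ does not depend on $\theta$. Every solution of (2) with $\Delta_{\rm opt}=1$ then has $\theta>1/2$.

Suppose that it is satisfiable, and let $\theta\ge1/2$. Jensen's inequality on the unit cube centred at $\ell z^*$ gives
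$$
\log Z_\theta(x)\ge\beta/4-\ell\sqrt N\|x\| .
$$
We also have $\log Z_\theta(x)\ge\log Z_0(x)\ge\|x\|^2/2$. Use the first bound when $\|x\|\le\beta/(8\ell\sqrt N)$ and the second otherwise. This yields
$$
\log Z_\theta(x)\ge\frac{\eta^2\ell^2}{128NQ^2}\quad\text{for all }x .
$$
At $\theta=0$, by contrast, Jensen's inequality shows that the log-likelihood is at least
$$
\log p(k)-\frac{\mathbb E\|X\|^2}{2a}-\frac N2\log\frac{2\pi}a ,
$$
which does not depend on $\ell$. For a polynomially large $\ell$, every solution of (2) therefore has $\theta<1/2$. So solving (2) decides satisfiability. $\square$

## 7 Proof of Theorem 3

**Step 1: the one-pass estimate.** By (3), $|\log\rho^\varphi-\log\rho^{\varphi'}|\le2\sup|\varphi-\varphi'|$. Hence $\mathcal R(\theta)=\mathbb E\log(\rho^\theta/\rho^{\theta_1})(Y_1)$ is finite, continuous and concave. Let $\theta^\circ$ maximize it. Put
$$
g_i=F(Y_i)-F(Y_i'),\qquad\xi_i=g_i^\top(\theta^\circ-\theta_i),\qquad h=B/(2\sqrt n).
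$$
By (4), $\mathcal R(\theta^\circ)-\mathcal R(\theta_i)$ is at most the conditional mean of $\xi_i$ given the past.

The rest is the standard analysis of online gradient ascent (Zinkevich, 2003). Projections are non-expansive and $\|g_i\|\le2$, so
$$
2h\xi_i\le\|\theta_i-\theta^\circ\|^2-\|\theta_{i+1}-\theta^\circ\|^2+4h^2 .
$$
Summation gives $\sum_i\xi_i\le2B\sqrt n$. Since $|\xi_i|\le2B$, the Azuma–Hoeffding inequality shows that, with probability at least $1-\delta$,
$$
\sum_{i=1}^n\big(\mathcal R(\theta^\circ)-\mathcal R(\theta_i)\big)\le2B\sqrt n+2B\sqrt{2n\log(1/\delta)} .
$$
Concavity of $\mathcal R$ now gives (i).

**Step 2: the progressive mixture.** Let $\mathcal D(\theta)=\mathsf{KL}(\rho^*,\rho^\theta)$. We may assume that its infimum is finite. Then $\mathcal D$ is convex and, by Lemma 6.1, its oscillation $\omega$ on $\Theta$ is at most $P(1+M)$.

Add an independent observation $Y_{n+1}$. Convexity of the divergence and telescoping of the predictive densities give
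$$
(n+1)\,\mathbb E\,\mathsf{KL}(\rho^*,\bar\rho)\le-\mathbb E\log\frac1{\mathrm{vol}(\Theta)}\int_\Theta\prod_{i=1}^{n+1}\frac{\rho^\theta(Y_i)}{\rho^*(Y_i)}\,\mathrm d\theta .
$$
Fix $\theta^\circ\in\Theta$. As in Blum and Kalai (1999), restrict the integral to $(1-t)\theta^\circ+t\Theta$, where $\mathcal D\le\mathcal D(\theta^\circ)+t\omega$. By Jensen's inequality, the right-hand side is at most
$$
D\log(1/t)+(n+1)\big(\mathcal D(\theta^\circ)+t\omega\big).
$$
The choice $1/t=1+(n+1)\omega$ proves (ii).

**Step 3: running time.** Lemma 6.2 implements each round trip within total variation $\delta/n$. To sample $\bar\rho$, draw $j$ uniformly, draw $\theta\sim Q_j$ as in Step 1 of Section 6, and then sample $\rho^\theta$. $\square$

## 8 Proof of Theorem 4

We start from the exact bridge and reveal a noisy copy of its endpoint, as in stochastic localization (Eldan, 2013). This adds a concave quadratic to the log-potential. The main point is that it barely changes the source.

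**Step 1: the exact bridge.** Both marginals have finite second moments. By Theorem 4.2 of Nutz (2021), they admit a coupling $(X_0,Y)$ with density
$$
e^{x^\top y-G(x)-H(y)}\mu(x)\rho^*(y),\qquad G\in L_1(\mu),\quad H\in L_1(\rho^*).
$$
We choose the versions
$$
G(x)=\log\int e^{x^\top y-H(y)}\rho^*(y)\,\mathrm dy,\qquad H(y)=\log\int e^{x^\top y-G(x)}\mu(x)\,\mathrm dx .
$$
The function $G$ is convex and finite almost everywhere, hence everywhere. It follows that $H$ is finite, smooth and convex. The Brascamp–Lieb inequality gives $\nabla^2H\preceq r^2I_d$. Since $\mathbb E\nabla H(Y)=\mathbb EX_0=0$, we also obtain $\|\nabla H(0)\|\le r^2\sqrt M$.

**Step 2: adding curvature.** Fix $\lambda>0$, let $Z\sim\gamma$ be independent of $(X_0,Y)$, and put
$$
O=\lambda Y+\sqrt\lambda Z,\qquad X=X_0+O .
$$
The conditional density of $(X_0,O)$ given $Y=y$ depends on $y$ only through the factor $\exp\{(x_0+o)^\top y-H(y)-\lambda\|y\|^2/2\}$. Thus $X$ is a sufficient statistic for $Y$, and the conditional density of $Y$ given $X=x$ is
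$$
\widetilde\pi(y\,|\,x)\propto\rho^*(y)\,e^{x^\top y-H(y)-\lambda\|y\|^2/2}. \tag{8}
$$

**Step 3: the change of the source.** Let $\mathsf h$ denote differential entropy and $\mathsf I$ mutual information. Integrability of $G$ and $H$ makes $\mathsf I(X_0;Y)$ and $\mathsf h(X_0\,|\,Y)$ finite. By sufficiency, $\mathsf I(X;Y)\ge\mathsf I(X_0;Y)$. Moreover, $\mathsf h(X\,|\,Y)\ge\mathsf h(X\,|\,Y,Z)=\mathsf h(X_0\,|\,Y)$. Adding these inequalities gives $\mathsf h(X)\ge\mathsf h(X_0)$. The law $\widetilde\mu$ of $X$ therefore satisfies
$$
\mathsf{KL}(\widetilde\mu,\mu)=\mathsf h(X_0)-\mathsf h(X)+\frac{\mathbb E\|X\|^2-\mathbb E\|X_0\|^2}{2r^2}\le\frac{\lambda\sqrt{dM}}r+\frac{\lambda^2M+\lambda d}{2r^2}. \tag{9}
$$

**Step 4: upper bounds.** For every admissible $\varphi$, data processing and the chain rule give
$$
\mathsf{KL}(\rho^*,\rho^\varphi)\le\mathsf{KL}(\widetilde\mu,\mu)+\mathbb E\,\mathsf{KL}\big(\widetilde\pi(\cdot\,|\,X),\pi^\varphi(\cdot\,|\,X)\big). \tag{10}
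$$
For (ii), take the concave function $\varphi=\log(\rho^*/\gamma)-\lambda\|y\|^2/2-H$. By (8), the last term in (10) vanishes, and (9) gives the claim.

For (i), take $\varphi=H(0)-H-\lambda\|y\|^2/2$. Then $\pi^\varphi(\cdot\,|\,x)$ is $(1+\lambda)$-strongly log-concave. The density of $\widetilde\pi(\cdot\,|\,x)$ with respect to it is proportional to $\rho^*/\gamma$. By the logarithmic Sobolev inequality of Bakry and Émery (1985), the last term in (10) is at most
$$
\frac{\mathbb E\|\nabla\log(\rho^*/\gamma)(Y)\|^2}{2(1+\lambda)}=\frac{\mathcal I}{2(1+\lambda)} .
$$
Setting $\lambda=\sqrt r$ and using (9) gives the stated bound. The envelope follows from Step 1, which yields
$$
-r^2\sqrt M\|y\|-r^2\|y\|^2\le\varphi(y)\le r^4M/(2\lambda).
$$

**Step 5: a hard target.** Let $d=1$, $p=r^{-1/2}$ and $N=\lceil C_1r^{1/4}\rceil$, where the absolute constant $C_1$ is chosen in Step 7. Fix an even density $u$ with finite Fisher information, supported in $\{4\le|y|\le5\}$. Set
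$$
\rho^*=(1-p)u+pw,\qquad w(y)\propto\gamma(y)\big(1+\tfrac12\cos(2\pi Ny)\big).
$$
The density $w$ satisfies $w\ge\gamma/3$. Fisher information is convex, so $\mathcal I+M\le C(1+pN^2)$, which is bounded in $r$.

Let $\rho=\rho^\varphi$, where $\varphi$ has curvature at most one. The KL-divergence dominates $\int(\sqrt\rho-\sqrt{\rho^*})^2$. It is therefore enough to derive a contradiction from
$$
\int(\sqrt\rho-\sqrt{\rho^*})^2\le c_0p \tag{11}
$$
for a small absolute constant $c_0$. Under (11), the square roots of the masses that $\rho$ and $\rho^*$ give to any set differ by at most $\sqrt{c_0p}$. So, for large $r$, the density $\rho$ gives:

- mass at most $4p$ to $[-3,3]$;
- mass at least $c_1p$ to each of $[-2,-1]$ and $[1,2]$, where $c_1>0$ does not depend on $C_1$;
- mass at most $0.6$ to each of $(-\infty,3]$ and $[-3,\infty)$.

**Step 6: the total curvature of $H_\varphi$.** Put $\tau=\log(10/(c_1p))$ and
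$$
J=[H_\varphi'(-1)+\tau,\ H_\varphi'(1)-\tau].
$$
By (3), $\pi^\varphi(y\,|\,x)\propto\rho(y)e^{xy-H_\varphi(y)}$. For $x\in J$, the exponent has slope at most $-\tau$ on $[1,\infty)$. Hence the conditional mass of $(3,\infty)$ is at most one tenth of that of $[1,2]$. The same argument applies on the left, so $[-3,3]$ has conditional mass at least $0.9$. In particular, $\mu(J)\le5p$.

The law $\pi^\varphi(\cdot\,|\,x)$ is stochastically increasing in $x$. For $x\in J$, this gives $0.9\,\mu([x,\infty))\le0.6$ and $0.9\,\mu((-\infty,x])\le0.6$. Thus $J\subseteq[-r,r]$, where $\mu\ge\gamma(1)/r$. The length of $J$ is then at most $Cpr$. Whether or not $J$ is empty, we conclude that
$$
H_\varphi'(1)-H_\varphi'(-1)\le Cpr+2\tau\le C_2\sqrt r,
$$
with $C_2$ independent of $C_1$.

**Step 7: contradiction.** Split $[-1,1]$ into $2N$ periods of length $1/N$. On at least $N$ of them, $H_\varphi'$ increases by at most $C_2\sqrt r/N$. On such a period, $H_\varphi$ lies below its chord by at most $C_2/C_1^2$. Choose $C_1$ so that this is at most $0.01$. Since $\gamma e^\varphi$ is log-concave, any points $y_1<y_2<y_3$ in the period satisfy
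$$
\rho(y_2)\ge e^{-0.01}\min\{\rho(y_1),\rho(y_3)\}.
$$
Place these points at the fractions $t$, $1/2+t$ and $5/6+t$ of the period, where $t\in[0,1/6]$. For large $r$, the definition of $w$ gives
$$
\rho^*(y_2)\le0.7\min\{\rho^*(y_1),\rho^*(y_3)\}.
$$
At one of the three points we must therefore have $(\sqrt\rho-\sqrt{\rho^*})^2\ge c_2p$, with an absolute $c_2>0$. Integrating over $t$ and summing over the $N$ periods gives $\int(\sqrt\rho-\sqrt{\rho^*})^2\ge c_2p/6$. This contradicts (11) when $c_0<c_2/6$. $\square$

## 9 Proofs of Theorem 5 and Corollary 1

**Step 1: tent log-potentials.** Let $\Theta=\prod_{i\le n}[-A(1+\|Y_i\|^2),\,A]$. For $\theta\in\Theta$, define
$$
\varphi_\theta(y)=\min_{v\in\mathbb R^d}\Big\{v^\top y+\max\Big(\frac{\|v\|^2}{4A}-A,\ \max_{i\le n}(\theta_i-v^\top Y_i)\Big)\Big\}. \tag{12}
$$
This is the infimum of all affine functions that dominate $-A(1+\|\cdot\|^2)$ and are at least $\theta_i$ at each $Y_i$. It is therefore the least concave function with these two properties. Taking $v=0$ shows that $\varphi_\theta\le A$, so $\varphi_\theta\in\Phi_A$.

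The expression in braces is jointly convex in $(v,\theta)$. Hence $\varphi_\theta(y)$ is convex in $\theta$, and the ellipsoid method evaluates it in polynomial time. Clearly, $\sup_y|\varphi_\theta-\varphi_{\theta'}|\le\|\theta-\theta'\|_\infty$.

**Step 2: a finite convex program.** Put
$$
\mathcal S(\varphi)=\frac1n\sum_{i=1}^n\big(\varphi(Y_i)+H_\varphi(Y_i)\big),\qquad
\mathcal G(\theta)=\frac1n\sum_{i=1}^n\big(\theta_i+H_{\varphi_\theta}(Y_i)\big).
$$
By (3), $\mathcal S$ is the objective in (2) up to a constant. The map $\varphi\mapsto H_\varphi(y)$ is concave and non-increasing, so $\mathcal G$ is concave. It is also $2$-Lipschitz in $\|\cdot\|_\infty$.

We always have $\mathcal S(\varphi_\theta)\ge\mathcal G(\theta)$. Conversely, given $\varphi\in\Phi_A$, take $\theta_i=\varphi(Y_i)$. Then $\varphi_\theta\le\varphi$, and so $\mathcal G(\theta)\ge\mathcal S(\varphi)$. It follows that $\max_{\Phi_A}\mathcal S=\max_\Theta\mathcal G$, and that any $\Delta_{\rm opt}$-maximizer of $\mathcal G$ yields a solution of (2).

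All elements of $\Phi_A$ are regular, so Lemma 6.2 evaluates $\mathcal G$. Step 1 of Section 6, applied to $-\mathcal G$, finds the required maximizer. Lemma 6.2 also evaluates and samples the fitted density. This proves (i).

**Step 3: metric entropy.** Convex functions on $[-1,1]^d$ that are bounded by one and $1$-Lipschitz have uniform $\eta$-entropy at most $C_d\eta^{-d/2}$ (Bronshtein, 1976).

For $\varphi\in\Phi_A$ and $j\ge0$, both the supremum norm and the Lipschitz constant of $\varphi(2^j\,\cdot)$ on $[-1,1]^d$ are at most $C_dA4^j$. To approximate $\varphi$ within $\eta$ in $\|\cdot\|_*$, it suffices to approximate the $j$-th of these functions within $\eta8^{j-1}$. For large $j$, the zero function does this. Hence the $\eta$-entropy of $\Phi_A$ in $\|\cdot\|_*$ is at most
$$
\sum_{j\ge0}C_d\Big(\frac A{2^j\eta}\Big)^{d/2}\le C_d(A/\eta)^{d/2}.
$$

**Step 4: the risk bound.** Let $\mathsf P_n$ be the empirical measure and $\mathsf P$ the target measure. By (7), the map $\varphi\mapsto\log(\rho^\varphi/\rho^0)$ is Lipschitz from $\|\cdot\|_*$ to $L_2(\mathsf P_n)$, with constant $P\,(\mathsf P_n(1+\|y\|)^6)^{1/2}$. Symmetrization and Dudley's truncated entropy integral give
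$$
\mathbb E\sup_{\varphi\in\Phi_A}\Big|(\mathsf P_n-\mathsf P)\log\frac{\rho^\varphi}{\rho^0}\Big|\le C_dP\sqrt{M_6}\,\inf_{0<\eta\le1}\Big(\eta+\frac1{\sqrt n}\int_\eta^1u^{-d/4}\,\mathrm du\Big).
$$
The infimum is at most $Cn^{-2/\max(d,4)}\log(en)$. The excess risk of a solution of (2) is at most $\Delta_{\rm opt}$ plus twice the supremum on the left. This proves (ii).

**Step 5: proof of Corollary 1.** For large $n$ we have $A\ge2r^4(1+M)$, so Theorem 4(i) bounds the approximation error by $\mathcal O(n^{-c/(2d)})$. The last term in Theorem 5(ii) is $\mathcal O(n^{(5Cc-1/2)/d}\log n)$, which is of smaller order when $c$ is small. If the algorithm fails, its output still lies in $\Phi_A$. By Lemma 6.1, this event contributes at most $P(1+M)/n$ to the excess risk. $\square$

## Appendix A. Proof of Lemma 6.1

Put $\psi=\|\cdot\|^2/2-\varphi$. This function is $(1/A)$-strongly convex and satisfies $|\psi(z)|\le2A(1+\|z\|^2)$.

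We use the following elementary fact. A convex function bounded in absolute value by $a(1+\|z\|^2)$ is $8a(1+t)$-Lipschitz on $\mathcal B(0,t)$. Indeed, its slope there is at most its oscillation on $\mathcal B(0,2t+1)$ divided by $1+t$.

**Bounds on $\Lambda_\varphi$.** The fact above and strong convexity give $\psi(z)\ge-2A-16A\|z\|+\|z\|^2/(2A)$. Consequently, $\Lambda_\varphi(x)\le P(1+\|x\|^2)$.

For the lower bound, apply Jensen's inequality on the unit cube centred at $y+x/(16A)$. On this cube, $\psi\le P(1+\|y\|^2)+\|x\|^2/(32A)$. Hence
$$
\Lambda_\varphi(x)-x^\top y\ge\frac{\|x\|^2}{32A}-P(1+\|y\|^2). \tag{13}
$$
Taking $y=0$ completes the bound on $|\Lambda_\varphi|$.

**Bounds on $H_\varphi$.** The upper bound follows from (13). For the lower bound, restrict the defining integral to $\mathcal B(0,2A)$, which has $\mu$-mass at least $1/2$.

**Moments.** The bounds just proved and (13) imply
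$$
\log\mathbb E_y^\varphi\, e^{\|X\|^2/(32A)}\le P(1+\|y\|^2).
$$
The function $\varphi+\|\cdot\|^2/(4A)$ is regular with $2A$ in place of $A$. Applying the bound on $\Lambda$ to it and to $\varphi$, we obtain
$$
\log\int e^{\|z\|^2/(4A)}\pi^\varphi(z\,|\,x)\,\mathrm dz\le P(1+\|x\|^2).
$$
If $\xi\ge0$ and $\mathbb Ee^\xi\le e^a$, then $\mathbb E\xi^2\le C(1+a)^2$. This gives both moment bounds. Together they yield $\mathbb E_y^\varphi(1+\|Y'\|)^3\le P(1+\|y\|)^3$.

**The inequality (7).** Apply (4) with $f=\varphi'-\varphi$ and use the last moment bound. Then exchange $\varphi$ and $\varphi'$. $\square$

## Appendix B. Proof of Lemma 6.2

**Integration.** In the setting of Lemma 6.3,
$$
\log\int_{\mathcal K}e^{-V}=\log\mathrm{vol}(\mathcal K)-\int_0^1\mathbb E_sV\,\mathrm ds,
$$
where $\mathbb E_s$ refers to the density proportional to $e^{-sV}\mathbb 1_{\mathcal K}$. The volume can be estimated to any inverse polynomial relative accuracy in polynomial time (Dyer et al., 1991). The map $s\mapsto\mathbb E_sV$ is monotone, and the oscillation of $V$ is at most $2S^2$. A Riemann sum of Monte Carlo averages therefore estimates the last integral in polynomial time. It needs the values of $V$ only to inverse polynomial accuracy.

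**The forward kernel.** By Lemma 6.1 and Markov's inequality, $\pi^\varphi(\cdot\,|\,x)$ has mass at most $\delta$ outside a ball of radius $P(1+t)/\delta$. On this ball, $V(z)=\psi(z)-x^\top z$ is convex and has a polynomial Lipschitz constant. Lemma 6.3 samples the kernel, and the previous paragraph estimates $\Lambda_\varphi(x)$.

**The backward kernel.** Similarly, $\pi^\varphi(\cdot\,|\,y)$ and $\mu$ have mass at most $\delta$ outside $\mathcal K=K\cap\mathcal B(0,P(1+t)/\delta)$. On $\mathcal K$, their negative log-densities are, up to constants,
$$
U(x)+\Lambda_\varphi(x)-x^\top y\qquad\text{and}\qquad U(x).
$$
Both functions are convex. They have polynomial Lipschitz constants by Assumption 1, Lemma 6.1 and the elementary fact in Appendix A. The previous paragraph supplies an inexact oracle for $\Lambda_\varphi$. We can therefore sample both laws and estimate both log-normalizers, whose difference is $H_\varphi(y)$.

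Finally, to sample $\rho^\varphi$, draw $X\sim\mu$ and then $Y\sim\pi^\varphi(\cdot\,|\,X)$. Replacing $\delta$ by a small constant multiple absorbs all the errors. $\square$
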